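# A short convergence proof for a semifeasible trust-region model algorithm with inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1997 Martínez proposed a two-phase trust-region algorithm for inequality constrained minimization over a compact convex set, with data that have Lipschitz gradients. See Reference [7]. His main theorem concerns infinite runs in which the infeasibility tends to zero. It says that the projected gradient direction of the minimization phase then vanishes along a subsequence of trials. We give a short, self-contained proof, which also dispenses with an additional hypothesis of the original statement. The main observation is that, when a small infeasibility $h$ is being restored, the trust-region radius cannot fall below $h^{2/3}$. So the restoration step is negligible relative to the radius, and truncated inexact-Newton steps need no analysis.

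**Key words:** Nonlinear programming, inexact restoration, trust regions, merit functions, global convergence.

## 1 Introduction

We study the model algorithm of Martínez [7] for the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)\le 0,\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex, and $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ have Lipschitz derivatives on $\Omega$.

Given an iterate $x^k$ and a radius $\delta_{k,i}$, the algorithm first reduces the infeasibility $h(x)=\|\max\{C(x),0\}\|_2$. It then reduces $f$ on a linearization of the constraints, starting with a projected gradient direction $d_{tan}^{k,i}$. The resulting point is judged by the merit function $\theta f+(1-\theta)h^2/2$, where $\theta$ is a penalty parameter. If the point is rejected, both phases are repeated with a smaller radius.

The main result of [7], Theorem 9.6, states that $d_{tan}^{k,i}\to0$ along a subsequence of trials if the run is infinite and $h(x^k)\to0$. It also assumes that no infeasible iterate is stationary for the minimization of $h^2$ on $\Omega$. We prove the same conclusion, for the same algorithm, without this last assumption (Theorem 8.2).

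The original proof has three substantial parts. The first estimates the progress of a truncated inexact-Newton step (Lemma 4.2 of [7]). The second finds a threshold for $h(x^k)/\delta_{k,i}$ below which $\theta$ is not reduced (Lemmas 9.1–9.4). The third shows that $\theta$ would tend to zero if the theorem failed (Lemma 9.5). The last two parts are largely referred to the companion paper [8].

Our proof looks only at radii of order $h^{2/3}$, where $h=h(x^k)$ is small. Such a radius contains the whole inexact-Newton step, whose length is $O(h)$. Restoration therefore gains a fixed fraction of $h^2$, while the second phase loses only $O(h^{7/3})$, and the trial is accepted. Hence smaller radii are never tried, and the first part above disappears. The other two parts are replaced by the single inequality (14), which shows both that $\theta$ stays away from zero and that $f$ itself decreases.

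Several ingredients come from earlier work. The argument by contradiction, and the idea of protecting $\theta$ by bounding the radius below in terms of $h$, are those of [7], where the bound is a multiple of $h$. Our preliminary estimates are versions of estimates in [7] or standard facts about Armijo searches. Catching a shrinking radius between a multiple of $h$ and a square-root bound is a device used by Fletcher, Leyffer and Toint [5] for a filter method. In the filter method of [4], a normal step that is small relative to the radius is required by the algorithm. Here that property is deduced.

Later theories of inexact restoration, such as [9], [3], [2] and [1], treat other algorithms. In [9] and in the very simple scheme of Fischer and Friedlander [3], the restored point does not depend on the step size control, and infeasibility enters the merit function unsquared. The argument of [3] rests on a positive lower bound for the penalty parameter. No such bound holds in general for the present algorithm, as we show in Section 5.

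Section 2 contains the hypotheses and two elementary lemmas. The two phases are described in Sections 3 and 4, and the complete algorithm in Section 5. Sections 6 and 7 give short proofs of the other two results of [7]: the algorithm is well defined, and its feasibility indicator tends to zero in every infinite run. The main theorem is proved in Section 8, without using Section 7. Section 9 contains final comments. No result of the cited papers is used in the proofs.

**Notation**

We write $\|\cdot\|$ for arbitrary fixed norms on $\mathbb R^n$ and $\mathbb R^m$, $|\cdot|$ for the Euclidean norm, and $P_S$ for the Euclidean projection on a closed convex set $S$.

The algorithm has fixed parameters $p,\gamma,\eta,\beta,\tau_1,\delta_{min}>0$ and $r\in(0,1)$. Constants implied by $O(\cdot)$ depend only on these parameters, the norms and the problem. They never depend on $k$, on $i$, or on the choices left open by the algorithm.

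## 2 Hypotheses on the problem

As in [7], the following conditions are in force throughout.

(i) $\Omega$ is compact and convex.

(ii) $f$ and $C$ are of class $C^1$ in a neighborhood of $\Omega$.

(iii) $\nabla f$ and the Jacobian $C'$ are Lipschitz on $\Omega$.

Put $C^+(x)=\max\{C(x),0\}$, componentwise, and

$$h(x)=|C^+(x)|,\qquad \varphi(x)=\tfrac12h(x)^2 .$$

The gradient $\nabla\varphi=(C')^TC^+$ is a product of bounded Lipschitz functions on $\Omega$. So we may fix a common Euclidean Lipschitz constant $L>0$, on $\Omega$, for $f,\varphi,C_1,\dots,C_m$ and their gradients.

For $u,v\in\Omega$, the linearized violation $\tilde C(u,v)$ has components

$$\tilde C_j(u,v)=\begin{cases}\max\{0,\;C_j(u)+C_j'(u)(v-u)\}&\text{if }C_j(u)\ge-p,\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 2.1.** *For $u,v\in\Omega$ we have $h(v)\le|\tilde C(u,v)|+O(|v-u|^2)$.*

*Proof.* Let $s=|v-u|$. If $C_j(u)\ge-p$, Taylor's formula gives $C_j(v)\le\tilde C_j(u,v)+Ls^2/2$. Otherwise $C_j(v)\le Ls-p\le L^2s^2/(4p)$. In both cases $0\le C_j^+(v)\le\tilde C_j(u,v)+O(s^2)$. Now take Euclidean norms. $\square$

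Both phases use the same backtracking. The *search for $\psi$ from $u$ along $d$*, started at $t_1\in(0,1]$, tries steps $t_1,t_2,\dots$ with $t_{\ell+1}\in[0.1t_\ell,0.9t_\ell]$. It returns the first step $t$ such that

$$\psi(u+td)\le\psi(u)+0.1\,t\,\langle\nabla\psi(u),d\rangle. \tag{2}$$

**Lemma 2.2.** *There is a constant $\kappa>0$ with the following property. Let $(\psi,\lambda)$ be $(\varphi,\gamma)$ or $(f,\eta)$, let $S\subset\Omega$ be closed and convex, and let $u\in S$ and $\delta>0$. Suppose that $d=P_S(u-\lambda\nabla\psi(u))-u\ne0$ and $t_1\ge\min\{1,0.2\delta/\|d\|\}$. Then the search returns a step $t$, and*

$$\psi(u)-\psi(u+td)\ge\kappa\min\{1,\delta\}\|d\|^2 .$$

*Proof.* The projection inequality gives $\langle\nabla\psi(u),d\rangle\le-|d|^2/\lambda$. The Taylor remainder is at most $Lt^2|d|^2/2$, so (2) holds for all $t\le\min\{1,1/(L\lambda)\}$. Thus the search ends with $t\ge\min\{t_1,0.1/(L\lambda)\}$. Since $\|d\|$ is bounded by the diameter of $\Omega$, this is at least a fixed positive multiple of $\min\{1,\delta\}$. By (2), the decrease is at least $0.1\,t|d|^2/\lambda$, and the equivalence of norms finishes the proof. $\square$

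## 3 The restoration phase

A *trial* $(k,i)$ is the attempt made at the iterate $x^k\in\Omega$ with radius $\delta_{k,i}>0$. It produces a restored point $y$ and a trial point $z$, called $x_{nor}^{k,i}$ and $x_{trial}^{k,i}$ in [7]. Within a trial we abbreviate

$$x=x^k,\qquad h_k=h(x^k),\qquad\delta=\delta_{k,i},\qquad\Delta=\min\{1,\delta\},\qquad R=\varphi(x)-\varphi(y).$$

The feasibility indicator is the norm of

$$d_{nor}^k=P_\Omega(x-\gamma\nabla\varphi(x))-x .$$

Note that $d_{nor}^k\neq0$ implies $h_k>0$.

**Algorithm 3.1.**

*Step 1.* If $d_{nor}^k=0$, return $y=x$.

*Step 2.* Run the search for $\varphi$ from $x$ along $d_{nor}^k$, with $t_1=\min\{1,0.8\delta/\|d_{nor}^k\|\}$. Put $u=x+td_{nor}^k$.

*Step 3.* If $\|C^+(x)\|>\tau_1$, return any $y\in\Omega$ with $\|y-x\|\le0.8\delta$ and $\varphi(y)\le\varphi(u)$.

*Step 4.* Otherwise, look for an inexact-Newton point $w\in\Omega$, that is, a point with

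$$|\tilde C(x,w)|\le rh_k,\qquad\|w-x\|\le\beta\|C^+(x)\|. \tag{3}$$

If there is none, report failure. If there is one, put $\sigma=\min\{1,0.8\delta/\|w-x\|\}$ and choose $v\in\Omega$ with

$$\|v-x\|\le\min\{0.8\delta,\beta\|C^+(x)\|\},\qquad\varphi(v)\le\varphi(x+\sigma(w-x)).$$

Return as $y$ whichever of $u$ and $v$ has the smaller value of $\varphi$.

**Lemma 3.2.** *Whenever $y$ is returned, $\|y-x\|\le0.8\delta$ and*

$$R\ge\kappa\Delta\|d_{nor}^k\|^2. \tag{4}$$

*If $y$ is returned at Step 4, then*

$$|y-x|=O(h_k), \tag{5}$$

*and if in addition $\beta\|C^+(x)\|\le0.8\delta$, then*

$$h(y)\le rh_k+O(h_k^2). \tag{6}$$

*Proof.* The bound $\|y-x\|\le0.8\delta$ holds by construction. Inequality (4) is trivial at Step 1. Otherwise it follows from Lemma 2.2, because $\varphi(y)\le\varphi(u)$.

For (5), we have $|v-x|=O(h_k)$ and $|u-x|\le|d_{nor}^k|\le\gamma|\nabla\varphi(x)|=O(h_k)$.

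Under the last hypothesis $\sigma=1$, so $h(y)\le h(w)$. Then (6) follows from Lemma 2.1 and (3). $\square$

## 4 The minimization phase

The set

$$\pi=\{v\in\Omega\mid\tilde C(y,v)\le C^+(y)\}$$

is closed and convex, and it contains $y$. The optimality indicator is the norm of

$$d_{tan}^{k,i}=P_\pi(y-\eta\nabla f(y))-y .$$

**Algorithm 4.1.**

*Step 1.* If $d_{tan}^{k,i}=0$, return $z=y$.

*Step 2.* Let $t_1$ be the largest $t\in[0,1]$ with $\|y+td_{tan}^{k,i}-x\|\le\delta$. Run the search for $f$ from $y$ along $d_{tan}^{k,i}$, obtaining $t$.

*Step 3.* Return any $z\in\pi$ with $\|z-x\|\le\delta$ and $f(z)\le f(y+td_{tan}^{k,i})$.

(The term $-x$ in Step 2 is missing from [7] through a misprint.)

**Lemma 4.2.** *The point $z$ satisfies*

$$f(y)-f(z)\ge\kappa\Delta\|d_{tan}^{k,i}\|^2, \tag{7}$$

$$\varphi(z)\le\varphi(y)+O(h_k\Delta^2+\Delta^4). \tag{8}$$

*Proof.* Both statements are trivial if $d_{tan}^{k,i}=0$. Otherwise, $\|y-x\|\le0.8\delta$ gives $t_1\ge\min\{1,0.2\delta/\|d_{tan}^{k,i}\|\}$, and Lemma 2.2 yields (7).

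Since $\|z-y\|\le1.8\delta$ and $\Omega$ is bounded, $|z-y|=O(\Delta)$. Since $z\in\pi$, Lemma 2.1 gives $h(z)\le h(y)+O(\Delta^2)$. Squaring and using $h(y)\le h_k$, we obtain (8). $\square$

## 5 Statement of the model algorithm

Let $x^0\in\Omega$, and let $\{\omega_k\}$ be a summable sequence of nonnegative numbers. Iteration $k$ produces a penalty parameter $\theta_k$. We write $\theta_k^{min}=\min\{1,\theta_0,\dots,\theta_{k-1}\}$.

**Algorithm 5.1** (iteration $k$)**.**

*Step 1.* Set $i=0$, choose $\delta_{k,0}\ge\delta_{min}$, and put $\theta_{k,-1}=\min\{1,\theta_k^{min}+\omega_k\}$.

*Step 2.* Compute $y$ by Algorithm 3.1. Stop if it reports failure.

*Step 3.* Stop if $d_{nor}^k=d_{tan}^{k,i}=0$. Otherwise compute $z$ by Algorithm 4.1.

*Step 4.* Put $F=f(x)-f(z)$ and

$$Pred(\theta)=\theta F+(1-\theta)R .$$

Let $\theta_{k,i}$ be the largest $\theta\in[0,\theta_{k,i-1}]$ such that

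$$Pred(\theta)\ge R/2, \tag{9}$$

and put $\mathbf{Pred}=Pred(\theta_{k,i})$.

*Step 5.* Put $\mathbf{Ared}=\theta_{k,i}F+(1-\theta_{k,i})[\varphi(x)-\varphi(z)]$. If $\mathbf{Ared}\ge0.1\,\mathbf{Pred}$, *accept* the trial and end the iteration with

$$x^{k+1}=z,\qquad\theta_k=\theta_{k,i},\qquad iacc(k)=i,\qquad\mathbf{Ared}_k=\mathbf{Ared}.$$

Otherwise *reject* it, choose $\delta_{k,i+1}\in[0.1\delta_{k,i},0.9\delta_{k,i}]$, increase $i$ by one and go back to Step 2.

**Remarks.**

(i) All the penalty parameters are positive, by induction. Indeed, if $R>0$, then (9) is strict at $\theta=0$, so it holds for small $\theta>0$. If $R=0$, then $d_{nor}^k=0$ by (4). Hence $y=x$, $F\ge0$ by (7), and $\theta_{k,i}=\theta_{k,i-1}$.

(ii) They need not be bounded away from zero. Take $\Omega=[-1,1]$, $f(x)=-x$, $C(x)=x$, $\gamma=r=1/2$ and $x^0=\beta=\tau_1=\delta_{min}=1$, with the absolute value as norm. The choices $w=v=x/2$ give $z=y=x/2$, so every trial is accepted and $x^k=2^{-k}$. Here $F=-x/2$ and $R=3x^2/8$, and (9) forces $\theta_k\le3x^k/8$.

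## 6 Every iteration is finite

One property of rejected trials serves for all three convergence results.

**Lemma 6.1.** *(a) Every rejected trial satisfies*

$$\mathbf{Pred}=O(h_k\Delta^2+\Delta^4). \tag{10}$$

*(b) For each $b>0$ there is $\Delta_*(b)>0$, independent of $k$, with the following property. If $\mathbf{Pred}\ge b\Delta$ at every trial of iteration $k$, then $\Delta\ge\Delta_*(b)$ at every trial of that iteration.*

*Proof.* Rejection means that

$$0.9\,\mathbf{Pred}<\mathbf{Pred}-\mathbf{Ared}=(1-\theta_{k,i})[\varphi(z)-\varphi(y)].$$

Since $\mathbf{Pred}\ge0$, part (a) follows from (8).

As $h$ is bounded on $\Omega$ and $\Delta\le1$, (10) implies $\mathbf{Pred}\le K\Delta^2$ for a constant $K>0$. Under the hypothesis of (b), a rejected radius is therefore at least $b/K$, and its successor is at least $0.1b/K$. Take $\Delta_*(b)=\min\{1,\delta_{min},0.1b/K\}$. $\square$

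**Theorem 6.2.** *An iteration that does not stop at Step 2 or Step 3 accepts a trial after finitely many rejections.*

*Proof.* The radii decrease geometrically, so it suffices to find $b>0$ as in Lemma 6.1(b). If $d_{nor}^k\ne0$, then (9) and (4) allow $b=\kappa\|d_{nor}^k\|^2/2$.

If $d_{nor}^k=0$, then $y=x$ at every trial, and $d_{tan}^{k,i}=d_{tan}^{k,0}\ne0$. By Remark (i), $\theta_{k,i}=\theta_{k,-1}>0$. So (7) allows $b=\theta_{k,-1}\kappa\|d_{tan}^{k,0}\|^2$. $\square$

## 7 The feasibility indicator vanishes

The next result is Theorem 8.4 of [7]. It is the only place where we need the summability of $\{\omega_k\}$.

**Theorem 7.1.** *If Algorithm 5.1 generates an infinite sequence, then $d_{nor}^k\to0$.*

*Proof.* Let $g=f-\varphi-\min_\Omega(f-\varphi)$ and $B=\max_\Omega g$. Put $V_k=\varphi(x^k)+\theta_k^{min}g(x^k)\ge0$. Since $\theta_{k+1}^{min}\le\theta_k\le\theta_k^{min}+\omega_k$, we have

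$$0\le\mathbf{Ared}_k=(\varphi+\theta_kg)(x^k)-(\varphi+\theta_kg)(x^{k+1})\le V_k-V_{k+1}+B\omega_k .$$

Summing over $k$, we find that $\mathbf{Ared}_k\to0$.

Let $\varepsilon>0$ and $b=\kappa\varepsilon^2/2$. If $\|d_{nor}^k\|\ge\varepsilon$, then (9), (4) and Lemma 6.1(b) give $\mathbf{Ared}_k\ge0.1\,b\,\Delta_*(b)$. This can happen for only finitely many $k$. $\square$

## 8 The optimality indicator vanishes along a subsequence

We first show that, near feasibility, the restoration step occupies a negligible part of the trust region.

**Lemma 8.1.** *There is a constant $\tau>0$ such that every trial of an iteration with $h_k\le\tau$ satisfies*

$$|y-x|=O(h_k^{1/3}\Delta). \tag{11}$$

*Proof.* If $d_{nor}^k=0$, then $y=x$. So let $d_{nor}^k\ne0$, and hence $h_k>0$. Choose $\tau$ so small that $h_k\le\tau$ implies

$$\|C^+(x)\|\le\tau_1,\qquad\beta\|C^+(x)\|\le0.8\,h_k^{2/3},\qquad h_k^{2/3}\le\min\{1,\delta_{min}\}.$$

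Consider a trial with

$$h_k^{2/3}\le\delta\le10\,h_k^{2/3}. \tag{12}$$

Inequality (6) applies to it, so (9) gives

$$\mathbf{Pred}\ge\tfrac14\,[h_k^2-h(y)^2]\ge\tfrac14(1-r^2)h_k^2-O(h_k^3).$$

If the trial were rejected, (10) would give $\mathbf{Pred}=O(h_k^{7/3})$. After a further reduction of $\tau$, these two estimates are incompatible. Thus every trial that satisfies (12) is accepted.

The first radius is at least $h_k^{2/3}$. A radius that is at least $h_k^{2/3}$ can be rejected only if it exceeds $10h_k^{2/3}$, and then its successor is again at least $h_k^{2/3}$. Hence $\Delta\ge h_k^{2/3}$ at every trial, and (11) follows from (5). $\square$

We can now prove the main theorem. It is Theorem 9.6 of [7] without the hypothesis that $d_{nor}^k=0$ only if $C^+(x^k)=0$.

**Theorem 8.2.** *Assume (i)–(iii) of Section 2, and suppose that Algorithm 5.1 generates an infinite sequence with $C^+(x^k)\to0$. Then there are an infinite set $K_1\subset\{0,1,2,\dots\}$ and indices $i(k)\in\{0,\dots,iacc(k)\}$, $k\in K_1$, such that*

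$$\lim_{k\in K_1}\|d_{tan}^{k,i(k)}\|=0 .$$

*Proof.* Otherwise, there is $\varepsilon>0$ such that $\|d_{tan}^{k,i}\|\ge\varepsilon$ at every trial of every sufficiently late iteration. Put $a=\kappa\varepsilon^2/2$. We use (7), the Lipschitz continuity of $f$ and $\varphi$, and Lemma 8.1. Since $h_k\to0$, there is $k_0$ such that every trial with $k\ge k_0$ satisfies

$$F-R\ \ge\ f(y)-f(z)-2L|y-x|\ \ge\ \big[2a-O(h_k^{1/3})\big]\Delta\ \ge\ a\Delta. \tag{13}$$

Consequently,

$$Pred(\theta)=R+\theta(F-R)\ \ge\ R+\theta a\Delta\qquad\text{for all }\theta\in[0,1]. \tag{14}$$

By (14), every $\theta\in[0,1]$ satisfies (9). So $\theta_{k,i}=\theta_{k,-1}\ge\theta_k^{min}$ for $k\ge k_0$, and $\theta_k^{min}$ keeps the value $\bar\theta=\theta_{k_0}^{min}>0$.

By (14) again, $\mathbf{Pred}\ge\bar\theta a\Delta$ at all these trials, and Lemma 6.1(b) gives $\Delta\ge\Delta_*(\bar\theta a)$. Applying (13) to the accepted trial, we obtain

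$$f(x^k)-f(x^{k+1})\ge a\,\Delta_*(\bar\theta a)>0\qquad\text{for all }k\ge k_0 .$$

This is impossible, because $f$ is bounded below on $\Omega$. $\square$

## 9 Conclusions

The optimality theorem of [7] follows from a comparison of two orders of magnitude. Close to feasibility, a full restoration step has length $O(h)$, and a radius that contains it can be rejected only if it is at least of order $h^{1/2}$. Any exponent strictly between $1/2$ and $1$ could therefore take the place of $2/3$.

The proof covers every choice that the model algorithm leaves open. It uses neither the summability of $\{\omega_k\}$ nor any estimate for the inexact-Newton step when $\sigma<1$.

As in [7], the conclusion concerns a subsequence of trials, and $C^+(x^k)\to0$ is a hypothesis. By Theorem 7.1 and compactness, this hypothesis holds in every infinite run if all stationary points of $\varphi$ on $\Omega$ are feasible.
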